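# The BFGS Method as a Potential Reduction Algorithm for Linear and Semi-Definite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of iterations of the classical BFGS method, with arbitrary Wolfe steps, on self-concordant functions. For a linear function plus the logarithmic barrier of a polyhedron in $R^d$, with initial error $\Delta\ge1$ and with the initial Hessian as the first matrix, accuracy $\epsilon$ is reached in $\tilde O(\min\{\sqrt d\,\Delta,\Delta^2\})+O(\log(1/\epsilon))$ iterations. No condition number appears, and the second alternative is independent of the dimension.

We apply the general bound to semi-definite programs of order $n$ with diagonal blocks of order at most $q$, given a strictly feasible, moderately centered pair and a moderately scaled first matrix. If the barrier parameter is reset after each constant decrease, $\tilde O(qnL)$ BFGS iterations divide the duality gap by $e^L$. One uninterrupted run on the primal-dual potential function, written in projective coordinates, needs $\tilde O(qn^{3/2}L)$ iterations. For linear programming these bounds give $\tilde O(n^3L)$ and $\tilde O(n^{3.5}L)$ operations on real numbers.

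*Key words:* Semi-definite programming, Potential reduction algorithms, BFGS method, Self-concordance, Complexity.

## 1. Introduction

We study the pair of problems

$$\text{(PSP)}\quad \min\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0,$$

$$\text{(PSD)}\quad \max\ b^T\pi\quad\text{s.t.}\quad S=C-\sum_{i=1}^m\pi_iA_i,\quad S\succeq0 .$$

Here $A\bullet B=\operatorname{tr}AB$, and the $A_i$ are linearly independent. All matrices are symmetric of order $n$ and share a block-diagonal pattern with blocks of order at most $q$. Thus $q=1$ is linear programming, and $q=n$ imposes no restriction. The space of these matrices has dimension $d\le qn$.

We assume that a feasible pair $X^0,S^0\succ0$ is given. The pairs $(X,S)$ satisfying the equations form an affine space of dimension $d$, on which the duality gap is affine:

$$X\bullet S=X^0\bullet S+S^0\bullet X-X^0\bullet S^0. \tag{1}$$

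We want a feasible pair with gap at most $\epsilon$, and we put $L=\max\{1,\log(X^0\bullet S^0/\epsilon)\}$.

Progress is measured by the Tanabe–Todd–Ye potential function (see [20])

$$\phi(X,S)=\rho\log X\bullet S-\log\det XS=(\rho-n)\log X\bullet S+n\log n+\psi(X,S), \tag{2}$$

where $\psi(X,S)=n\log(X\bullet S/n)-\log\det XS\ge0$. Any reduction of $\phi$ by

$$\Delta_0=(\rho-n)L+\psi(X^0,S^0)$$

brings the gap down to $\epsilon$. Huang [9] scales $X$ and $S$ separately, which amounts to steepest descent on $\phi$ in the metric of the barrier Hessian. He shows that the projected gradient has length at least $1/4$ for $\rho=n+\sqrt n$, and at least $1$ for $\rho\ge2n+\sqrt{2n}$. Hence no centering steps are needed. This suggests a further question: can the scaling itself be left to a general-purpose method such as BFGS, and at what price?

The standard global theory of BFGS, from Powell [17] and Byrd and Nocedal [2] to the explicit estimates in [5, 18], assumes a Lipschitz gradient. Jin and Mokhtari [11] obtain affine-invariant rates under a global strengthening of self-concordance which barriers do not satisfy.

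Within interior point methods, Dennis, Morshedi and Turner [4] proposed a variable metric form of Karmarkar's algorithm. Gondzio and Sobral [7] proved polynomial bounds when quasi-Newton steps are interleaved with Newton steps. The closest work is by Vladu [21]. For a $\vartheta$-barrier that is strongly self-concordant in the sense of [14], he follows the central path with $\tilde O(\sqrt{d\vartheta}\,L)$ gradients. His method uses specially designed rank-one updates, based on Dunagan and Harvey [6], and steps of local length about $1/\sqrt d$.

We keep the classical BFGS formula and allow every Wolfe step. Our main result, Theorem 4.3, bounds the number of iterations for a self-concordant function in terms of the variation of its Hessian in the Frobenius norm. For a polyhedral barrier the price of a unit decrease is only $\tilde O(\sqrt d)$ iterations, apart from additive terms for the first matrix and the final accuracy. There is also a bound that does not involve $d$. The notation $\tilde O$ hides powers of the logarithm of its argument.

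Suppose that $\psi(X^0,S^0)=O((\rho-n)L)$, and that the eigenvalues of the first BFGS matrix, relative to the initial Hessian, lie between $e^{-O(L)}$ and $e^{O(L)}$. We then obtain the following.

| Method | $\rho$ | BFGS iterations | Operations for $q=1$ |
|---|---|---|---|
| Barrier parameter reset, matrix kept (Section 5) | $n+\sqrt n$ | $\tilde O(qnL)$ | $\tilde O(n^3L)$ |
| One run on one function (Section 6) | $2n+\sqrt{2n}$ | $\tilde O(qn^{3/2}L)$ | $\tilde O(n^{3.5}L)$ |

Up to logarithms, the last column contains the bounds of Gonzaga [8] and Karmarkar [12]. So BFGS obtains automatically the factor $\sqrt n$ that those algorithms save by partial updating. We count exact operations on real numbers, including logarithms. Methods based on fast matrix multiplication, such as [3, 10], have better operation counts.

The main difficulty is that many short Wolfe steps might carry the iterates a long way along a level set. This would spoil the matrix without reducing the function. Section 3 shows that it cannot happen, whatever the current matrix is.

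## 2. The Search Directions

Let $f$ be self-concordant on an open convex set $\mathcal D\subset R^d$, with Hessian $H(z)\succ0$. That is, $f$ is $C^3$, tends to infinity at the boundary, and satisfies $|D^3f(z)[v,v,v]|\le2\|v\|_z^3$, where $\|v\|_z^2=v^TH(z)v$. We write $\|\cdot\|_z^*$ for the dual norm and $\|v\|_B^2=v^TBv$. The length of a path $z(t)$ is $\int\|z'(t)\|_{z(t)}dt$. We use these standard facts [16, Chapter 5].

- **(F1)** $-2\|v\|_zH(z)\preceq DH(z)[v]\preceq2\|v\|_zH(z)$. Hence the Hessians at the ends of a path of length $\ell$ are within a factor $e^{2\ell}$ of each other.
- **(F2)** If $\|v\|_z\le1/2$, then $z+v\in\mathcal D$, $\frac14H(z)\preceq H(z+v)\preceq4H(z)$, and $f(z+v)\le f(z)+\nabla f(z)^Tv+\|v\|_z^2$.
- **(F3)** If $t\ge0$ and $z+tv\in\mathcal D$, then $\|v\|_{z+tv}\ge\|v\|_z/(1+t\|v\|_z)$.
- **(F4)** If $\|\nabla f(z)\|_z^*\le1/2$, then $f(z)-\inf f\le(\|\nabla f(z)\|_z^*)^2$.

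Let $\kappa\ge1$ be a number such that, for all $z$ and $v$,

$$\|H(z)^{-1/2}DH(z)[v]H(z)^{-1/2}\|_F\le2\kappa\|v\|_z. \tag{3}$$

By (F1), $\kappa=\sqrt d$ is always valid. The case $\kappa=1$ is the strong self-concordance of Laddha, Lee and Vempala [14], who verified it for polyhedral barriers.

**Lemma 2.1.** *Let $f$ be an affine function minus $\sum_jw_j\log\det Z_j(z)$, where $w_j\ge1$, the $Z_j$ are symmetric of order at most $q$, and $z\mapsto(Z_j(z))_j$ is affine and injective. Then $f$ is self-concordant on $\{z:Z_j(z)\succ0\text{ for all }j\}$, and (3) holds with $\kappa=\sqrt q$.*

*Proof.* Put $\bar v_j=Z_j^{-1/2}DZ_j[v]Z_j^{-1/2}$. The map $v\mapsto(\sqrt{w_j}\,\bar v_j)_j$ is an isometry from $\|\cdot\|_z$ to the Frobenius norm. Under it, the matrix in (3) is a compression of the operator $(U_j)\mapsto-(\bar v_jU_j+U_j\bar v_j)$.

If $\xi_a$ are the eigenvalues of $\bar v_j$, this operator has eigenvalues $-(\xi_a+\xi_{a'})$, $a\le a'$, on block $j$. Each is at most $2\|v\|_z$ in absolute value. The sum of their squares over all blocks is at most $2(q+1)\sum_j\|\bar v_j\|_F^2\le4q\|v\|_z^2$. ∎

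The BFGS method starts from $z_0\in\mathcal D$ and $B_0\succ0$. Given $g_k=\nabla f(z_k)\ne0$ and a step size $\alpha_k>0$, set

$$s_k=-\alpha_kB_k^{-1}g_k,\qquad z_{k+1}=z_k+s_k,\qquad y_k=\nabla f(z_{k+1})-g_k,$$

$$\eta_k=g_k^TB_k^{-1}g_k,\qquad\delta_k=-g_k^Ts_k=\alpha_k\eta_k,\qquad\sigma_k=y_k^Ts_k,\qquad D_k=f(z_k)-f(z_{k+1}).$$

Since $B_ks_k=-\alpha_kg_k$, the usual update and its determinant are

$$B_{k+1}=B_k-\frac{g_kg_k^T}{\eta_k}+\frac{y_ky_k^T}{\sigma_k},\qquad\frac{\det B_{k+1}}{\det B_k}=\frac{\sigma_k}{\alpha_k\delta_k}. \tag{4}$$

We allow any step with $z_{k+1}\in\mathcal D$ that satisfies the Wolfe conditions

$$D_k\ge c_1\delta_k,\qquad\sigma_k\ge(1-c_2)\delta_k, \tag{5}$$

where $0<c_1<c_2<1$. Then $B_{k+1}\succ0$, and $D_k\le\delta_k$ by convexity.

The letter $K$ denotes positive constants that depend only on $c_1,c_2$ and may change between occurrences. The same convention applies to $O(\cdot)$. The first matrix enters our bounds through

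$$\Psi=\sum_{i=1}^d\big|\log\beta_i^0\big|,\qquad \beta_i^0\text{ the eigenvalues of }H(z_0)^{-1}B_0 .$$

**Lemma 2.2.** *Let $s\neq0$, $f(z+s)\le f(z)$ and $\delta=-\nabla f(z)^Ts$. The segment $[z,z+s]$ has length $\ell\le\delta+\min\{1,\sqrt{2\delta}\}$, and $\|s\|_u^2\le Ke^{K\delta}\delta$ at each of its points $u$.*

*Proof.* Put $a(t)=\|s\|_{z+ts}$ and $\ell(t)=\int_t^1a$. By (F1), $a(t')\le a(t)e^{\ell(t)-\ell(t')}$ for $t'\ge t$. Hence

$$(1-t)a(t)\ge\int_t^1e^{\ell(t')-\ell(t)}a(t')\,dt'=1-e^{-\ell(t)}.$$

Taylor's formula now gives

$$\delta\ge\int_0^1(1-t)a(t)^2dt\ge\ell-1+e^{-\ell}\ge\frac{\ell^2}{2+\ell}.$$

This proves the bound on $\ell$. Finally, $\max a\le e^\ell\min a\le\ell e^\ell$ and $\ell^2\le(2+\ell)\delta$. ∎

We have $y_k=\bar H_ks_k$, where $\bar H_k$ is the mean of $H$ over the step. Lemma 2.2 and (F1) therefore give

$$\sigma_k\le Ke^{K\delta_k}\delta_k,\qquad y_k^TH(z_k)^{-1}y_k\le e^{2+2\delta_k}\sigma_k. \tag{6}$$

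**Lemma 2.3.** *Let $w'-w$ be a multiple of $s_k$. Then*

$$B_{k+1}w'=B_kw-\frac{g_k^Tw}{\eta_k}g_k+\frac{y_k^Tw'}{\sigma_k}y_k, \tag{7}$$

$$\|w'\|_{B_{k+1}}^2=\|w\|_{B_k}^2-\frac{(g_k^Tw)^2}{\eta_k}+\frac{(y_k^Tw')^2}{\sigma_k}. \tag{8}$$

*Proof.* The symmetric matrix $B_k-g_kg_k^T/\eta_k$ annihilates $s_k$. ∎

To count function and gradient evaluations, we use the usual *bracketing search* (see [15]). Start with $\alpha_-=0$, $\alpha_+=\infty$ and the trial $\alpha=1$. If the trial leaves $\mathcal D$ or violates the first condition in (5), set $\alpha_+=\alpha$. If it violates only the second, set $\alpha_-=\alpha$. Otherwise accept it. The next trial is $2\alpha$ while $\alpha_+=\infty$, and $(\alpha_-+\alpha_+)/2$ afterwards.

**Lemma 2.4.** *The search terminates if all sufficiently large steps leave $\mathcal D$ or violate the first condition in (5). Whenever it terminates, it has made $O(1+\delta_k+|\log\alpha_k|)$ trials.*

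*Proof.* The initial halving or doubling ends with an accepted step or a bracket $[\alpha_-,2\alpha_-]$. It takes $O(1+|\log\alpha_k|)$ trials.

Consider any later bracket, and write $\alpha_+=(1+\xi)\alpha_-$. Let $s$ be the step of size $\alpha_-$ and let $\delta=\alpha_-\eta_k$. By (F2) and Lemma 2.2, if $\xi\|s\|_{z_k+s}\le1/2$, then

$$f(z_k+(1+\xi)s)\le f(z_k)-c_1\delta-c_2\xi\delta+Ke^{K\delta}\xi^2\delta .$$

Since $\alpha_+$ was rejected and $c_2>c_1$, we must have $\xi\ge e^{-K\delta}/K$. The width of the bracket is halved at each trial, so the search ends. As $\delta\le\delta_k$, there are $O(1+\delta_k)$ bisections. ∎

## 3. The Length of the BFGS Path

In this section all iterations use the same function, and $h\ge2$ is an integer. For an interval $I=[j,l)$ of iteration indices, put

$$\sigma(I)=\sum_{k\in I}\sigma_k,\qquad\omega(I)=\sum_{k\in I}\frac1{\eta_k}.$$

Call $I$ a *group* if it has one element or if $\sigma(I)\omega(I)\le1/4$. Let $N(I)$ be the least number of groups into which $I$ can be divided. Then

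$$N(I)\le1+4\sqrt{\sigma(I)\omega(I)}. \tag{9}$$

To see this, repeatedly cut off the shortest initial interval with $\sigma\omega>1/4$. By the Cauchy–Schwarz inequality there are at most $2\sqrt{\sigma(I)\omega(I)}$ such intervals. Each consists of at most two groups, and any remainder is a group.

We first show that the steps of a group retain a form of conjugacy.

**Lemma 3.1.** *For a group $I$, let $\Gamma$ be the strictly upper triangular matrix with entries $y_i^Ts_k/\sqrt{\sigma_i\sigma_k}$ for $i<k$ in $I$. Its spectral norm satisfies $\|\Gamma\|\le1/(1-c_2)$.*

*Proof.* We may assume that $I=[j,l)$ has more than one element. Given numbers $\xi_k$, put

$$v_k=\sum_{j\le i<k}\xi_iy_i,\qquad a^2=\sum_{k\in I}\xi_k^2\sigma_k .$$

Starting from $w_j=0$ and $\tau_{j-1}=0$, define $t_k=g_k^Tw_k/\eta_k$ and $\tau_k=\tau_{k-1}+t_k$. Obtain $w_{k+1}$ by adding to $w_k$ the multiple of $s_k$ for which

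$$y_k^Tw_{k+1}=(\xi_k-\tau_k)\sigma_k .$$

By (7) and induction, $B_kw_k=v_k-\tau_{k-1}g_k$. Multiply this by $s_k^T$ and use $s_k^TB_kw_k=-\delta_kt_k$. The result is

$$v_k^Ts_k=-\tau_k\delta_k. \tag{10}$$

Summing (8) gives $\sum t_k^2\eta_k\le\sum(\xi_k-\tau_k)^2\sigma_k$. Hence $\tau=\max|\tau_k|$ satisfies

$$\tau\le\sqrt{\omega(I)}\Big(\sum t_k^2\eta_k\Big)^{1/2}\le\sqrt{\omega(I)}\,\big(a+\tau\sqrt{\sigma(I)}\big)\le a\sqrt{\omega(I)}+\frac\tau2 .$$

Thus $\tau^2\le4a^2\omega(I)$. By (10) and (5),

$$\sum_{k\in I}\frac{(v_k^Ts_k)^2}{\sigma_k}\le\frac{\tau^2\sigma(I)}{(1-c_2)^2}\le\frac{a^2}{(1-c_2)^2}.$$

The left side is the squared norm of $\Gamma^T$ applied to the vector $(\xi_k\sqrt{\sigma_k})_k$, which has norm $a$. ∎

For a quadratic function, Lemma 3.1 would bound the Gram matrix of the normalized steps directly. In general we must allow for the change of the Hessian. We do this by the dyadic argument familiar from the theory of triangular truncation [13].

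**Lemma 3.2.** *There is $c_3>0$, depending only on $c_1,c_2$, with the following property. Let $I=[j,l)$ be a group with at most $2^h$ elements and $\sigma(I)\le c_3h^{-4}$. Suppose that $z_j,\dots,z_l$ lie within distance $1/2$ of a point $\bar z\in\mathcal D$ in the norm $|\cdot|=\|\cdot\|_{\bar z}$. Then, for every $u\in R^d$,*

$$|z_l-z_j|\le K\sqrt{\sigma(I)},\qquad\sum_{k\in I}\frac{(y_k^T(z_{k+1}-u))^2}{\sigma_k}\le K\big(|z_l-u|^2+\sigma(I)\big). \tag{11}$$

*Proof.* Choose coordinates in which $H(\bar z)$ is the identity. By (F1) and (F2), on the ball in question the eigenvalues of $H$ lie in $[1/4,4]$, and $H$ has Lipschitz constant $16$. Let $U$ and $Y$ have columns $s_k/\sqrt{\sigma_k}$ and $y_k/\sqrt{\sigma_k}$, $k\in I$. The columns of $U$ have norms in $[1/2,2]$. Write $Y=H(z_j)U+\mathcal E$. We claim that

$$\|\mathcal E\|\le Kh\sqrt{\sigma(I)}\,\|U\|^2. \tag{12}$$

Put $k(a)=j+2^a\lfloor(k-j)/2^a\rfloor$. Column $k$ of $\mathcal E$ is column $k$ of $U$ multiplied by

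$$\bar H_k-H(z_k)+\sum_{a=0}^{h-1}\big(H(z_{k(a)})-H(z_{k(a+1)})\big).$$

Since $\|\bar H_k-H(z_k)\|\le K\sqrt{\sigma_k}$, the first difference contributes a matrix of Frobenius norm at most $K\sqrt{\sigma(I)}$.

Now fix $a$ and divide $I$ into intervals of length $2^{a+1}$, the last possibly incomplete. Term $a$ of the sum vanishes on the left half $J'$ of each interval. On the right half $J$ it is a constant matrix $P_J$, with

$$\|P_J\|\le16\Big|\sum_{i\in J'}s_i\Big|\le16\|U\|\sqrt{\sigma(J')}.$$

For a vector $\xi$, let $\xi_J$ agree with $\xi$ on $J$ and vanish elsewhere. The Cauchy–Schwarz inequality gives

$$\Big|\sum_JP_JU\xi_J\Big|\le16\|U\|^2\sqrt{\sigma(I)}\,|\xi| .$$

Adding the $h$ levels proves (12).

The strictly upper triangular part of any matrix indexed by $I$ is the sum, over the same $h$ levels, of its restrictions to the rectangles $J'\times J$. Rectangles of one level share no rows or columns. Taking the triangular part therefore multiplies the norm by at most $h$.

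The symmetric matrix $U^TH(z_j)U=Y^TU-\mathcal E^TU$ has diagonal entries at most $16$, and the strictly upper triangular part of $Y^TU$ is $\Gamma$. Hence

$$\tfrac14\|U\|^2\le16+2\|\Gamma\|+2h\|\mathcal E\|\|U\| .$$

By Lemma 3.1 and (12), there is a constant $K_0$ with

$$\|U\|^2\le K_0+K_0\sqrt{c_3}\,\|U\|^3. \tag{13}$$

Take $c_3=(2K_0+4)^{-3}$. Inequality (13) also holds for every initial part of $I$, and adding a column increases $\|U\|^2$ by at most $4$. Induction on the number of columns gives $\|U\|^2\le2K_0$. By (12), $\|Y\|\le K$ as well.

Finally, let $\xi=(\sqrt{\sigma_k})_{k\in I}$. Then $z_l-z_j=U\xi$, and the vector with entries $y_k^T(z_{k+1}-u)/\sqrt{\sigma_k}$ equals $Y^T(z_l-u)-\Gamma\xi$. This proves (11). ∎

We can now prove the main result of this section. It makes no assumption on the quality of the matrices $B_k$.

**Theorem 3.3.** *There is $c_0\in(0,1]$, depending only on $c_1,c_2$, such that if $l-j\le2^h$ and*

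$$\sum_{j\le k<l}\delta_k\le\gamma:=c_0h^{-4},$$

*then $\|z_k-z_j\|_{z_j}\le1/h$ for $j\le k\le l$.*

*Proof.* Translate so that $z_j=0$, and write $|\cdot|=\|\cdot\|_{z_j}$. Put $p=\lceil\log_2h\rceil$ and $r=K_1p\sqrt\gamma$. We choose the constant $K_1$ large, and then $c_0$ small. Since $p^2=O(h)$, we can arrange that $(2p+2)r\le1/h$. By (6), we can also arrange that $\sigma([j,l))\le K\gamma\le c_3h^{-4}$.

Suppose some iterate has norm at least $(2p+1)r$, and decrease $l$ so that $z_l$ is the first one. By (F2) and Lemma 2.2, every preceding step has norm at most $K\sqrt\gamma\le r$. Thus $z_j,\dots,z_l$ have norms at most $(2p+2)r\le1/2$, and Lemma 3.2 applies to every group in $[j,l)$.

For $0\le i\le2p$, let $k_i$ be the last index in $[j,l]$ with $|z_{k_i}|\le ir$. Then $k_0<k_1<\dots<k_{2p}<l$. Put $I_i=[k_i,l)$ and $N_i=N(I_i)$.

Fix $i\le2p-2$ and let $w_k=z_k-z_{k_i}$. Sum (8) over $I_i$, using $w_{k_i}=0$, and apply (11) to each of the $N_i$ groups. This gives

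$$\sum_{k\in I_i}\frac{(g_k^Tw_k)^2}{\eta_k}\le\sum_{k\in I_i}\frac{(y_k^Tw_{k+1})^2}{\sigma_k}\le KN_ip^2r^2. \tag{14}$$

For $k\in I_{i+2}$ we have $|w_k|>r$. By strong convexity on the ball,

$$g_k^Tw_k\ge\tfrac18|w_k|^2-\big(f(z_{k_i})-f(z_k)\big)\ge\tfrac18r^2-\gamma\ge\tfrac1{16}r^2 .$$

So (14) gives $\omega(I_{i+2})\le KN_ip^2/r^2$, and therefore $\sigma(I_{i+2})\omega(I_{i+2})\le KN_i/K_1^2$. For large $K_1$, (9) yields

$$N_{i+2}\le1+\sqrt{N_i}\le2\sqrt{N_i}.$$

Since $N_0\le2^h$, it follows that $N_{2p}\le4\cdot2^{h/2^p}\le8$. The first inequality in (11) now gives

$$r\le|z_l-z_{k_{2p}}|\le8K\sqrt\gamma ,$$

which is false for large $K_1$. ∎

**Corollary 3.4.** *Any sequence of at most $2^h$ consecutive iterations can be divided into intervals $[j,l)$, called windows, with two properties. In each window, $\|z_k-z_j\|_{z_j}\le1/2$ for $j\le k<l$. Moreover, the end points $z_j,z_l$ of the windows can be joined by paths of total length at most $K(1+h^3\sum_k\delta_k)$.*

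*Proof.* Close a window as soon as its sum $\delta$ of the $\delta_k$ exceeds $\gamma$. Theorem 3.3 applies to $z_j,\dots,z_{l-1}$. By (F2) and Lemma 2.2, the broken line through $z_j,z_{l-1},z_l$ has length at most $2/h+\delta+\sqrt{2\delta}$. This is at most $Kh^3\delta$ when $\delta>\gamma$, and at most $K$ for a final window with $\delta\le\gamma$. ∎

## 4. The Number of Iterations

Let $\theta\in(0,1]$ and $\theta'=\theta/(1+\theta)$. The constants $K$ do not depend on $\theta$ until we fix it in the proof of Theorem 4.3. Put

$$\Phi(t)=\log\frac{1+\theta e^t}{1+\theta}-\theta't .$$

We have $\Phi(0)=\Phi'(0)=0$, $|\Phi'|\le1$ and $0\le\Phi''\le1/4$. Hence $0\le\Phi(t)\le|t|$ and $(\Phi')^2\le\Phi$. If $\beta_i$ are the eigenvalues of $H(z)^{-1}B$, define

$$\begin{aligned}V(z,B)&=\sum_i\Phi(\log\beta_i)\\&=\log\det(H(z)+\theta B)-(1-\theta')\log\det H(z)-\theta'\log\det B-d\log(1+\theta).\end{aligned}$$

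For $\theta=1$ this is the logarithm of the excentricity used in [6, 21]. Note that $V(z_0,B_0)\le\Psi$.

For an iteration $k$ in a window $[j,l)$, let $G=H(z_j)$. By (F2), $G$ is within a factor $4$ of $H(z_k)$. Define

$$\chi_k=\frac{\theta\,g_k^T(G+\theta B_k)^{-1}g_k}{\eta_k}\in(0,1),\qquad\lambda_k=-\log(1-\chi_k).$$

**Lemma 4.1.** *For $k$ in the window $[j,l)$,*

$$V(z_j,B_{k+1})-V(z_j,B_k)\le-\lambda_k+\theta'\log\alpha_k+K\theta+2\delta_k. \tag{15}$$

*If $z$ and $z'$ are joined by a path of length $\ell$, then for every $B\succ0$,*

$$V(z',B)-V(z,B)\le2\kappa\ell\min\big\{\sqrt d,\sqrt{V(z',B)}\big\}. \tag{16}$$

*Proof.* Subtracting $\theta g_kg_k^T/\eta_k$ from $G+\theta B_k$ multiplies its determinant by $1-\chi_k$ and leaves a matrix $\succeq G$. By (6), adding $\theta y_ky_k^T/\sigma_k$ then multiplies the determinant by at most $1+K\theta e^{2\delta_k}$. By (4) and (5), $\det B_{k+1}/\det B_k\ge(1-c_2)/\alpha_k$. These estimates give (15).

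The derivative of $V(\cdot,B)$ in a direction $v$ is the trace inner product of the matrix in (3) with a symmetric matrix whose eigenvalues are $-\Phi'(\log\beta_i)$. Its absolute value is thus at most $2\kappa\|v\|_z\min\{\sqrt d,\sqrt V\}$. Along the path, $V$ changes by at most $2\kappa\ell\sqrt d$, and $\sqrt V$ changes by at most $\kappa\ell$. This gives (16). ∎

When $\lambda_k$ is small, (15) shows no progress, so we need a second measure. Let

$$\Xi_k(u)=f(z_k)-f(u)-\theta\|z_k-u\|_{B_k}^2,\qquad E_k=\min\Big\{1,\max_{u\in\mathcal D}\Xi_k(u)\Big\}.$$

Thus $E_k$ is the truncated gain of a proximal step in the metric $B_k$, and it is positive when $g_k\ne0$. A determinant is paired with a telescoping measure of the gradient in a similar spirit in the local analysis of Rodomanov and Nesterov [19].

**Lemma 4.2.** *Define $E_k$ and $E_{k+1}$ with the function used in iteration $k$. There is $Q_k\ge1$ such that*

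$$E_{k+1}+D_k\le Q_kE_k,\qquad\log Q_k\le K(\lambda_k+\delta_k),\qquad\theta\alpha_kE_k\le K\lambda_kD_k. \tag{17}$$

*Moreover, at any iterate with $\|g_k\|_{z_k}^*\ge\nu$, where $0<\nu\le1$,*

$$\log(1/E_k)\le2\log(1/\nu)+2V(z_k,B_k)+K. \tag{18}$$

*Proof.* On the segment from $z_k$ to the maximizer of $\Xi_k$, let $z_k-w_k$ be the point where $\Xi_k=E_k$. The function $a(t)=\Xi_k(z_k-tw_k)$ satisfies $a(0)=0$ and $a'(1)\ge0$. With $r=\|w_k\|_{z_k}$, (F3) gives

$$E_k\ge-\int_0^1ta''(t)\,dt\ge\theta\|w_k\|_{B_k}^2+\int_0^1\frac{tr^2}{(1+tr)^2}\,dt .$$

The last integral equals $\log(1+r)-r/(1+r)$, so $r\le e^2$. It is also at least $r^2/(2(1+r)^2)$. Hence

$$\theta\|w_k\|_{B_k}^2+\|w_k\|_{z_k}^2\le KE_k. \tag{19}$$

The same holds with $k+1$ in place of $k$. By the Cauchy–Schwarz inequality, every vector $w$ satisfies

$$\theta\,(g_k^Tw)^2/\eta_k\le\chi_k\big(\|w\|_G^2+\theta\|w\|_{B_k}^2\big). \tag{20}$$

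First take $w=w_k$. Convexity gives $g_k^Tw_k\ge E_k$, so $\theta E_k/\eta_k\le K\chi_k\le K\lambda_k$. Multiplying by $\delta_k\le D_k/c_1$ proves the last inequality in (17).

Next take $w=w_{k+1}-s_k$, so that $z_k-w=z_{k+1}-w_{k+1}$. Let $P$ be the left side of (20). By (8),

$$\theta\|w\|_{B_k}^2\le\theta\|w_{k+1}\|_{B_{k+1}}^2+P. \tag{21}$$

By Lemma 2.2, (F1) and (19), $\|w\|_G^2\le Ke^{K\delta_k}(E_{k+1}+D_k)$. Substituting these bounds in (20), we obtain

$$P\le\xi\,(E_{k+1}+D_k),\qquad\text{where }\ \xi=Ke^{K\delta_k}\frac{\chi_k}{1-\chi_k}.$$

For $0<t\le1$, convexity and (21) give

$$\Xi_k(z_k-tw)\ge t\big(D_k+E_{k+1}+\theta\|w_{k+1}\|_{B_{k+1}}^2\big)-t^2\theta\|w\|_{B_k}^2\ge(t-\xi t^2)(E_{k+1}+D_k).$$

The choice $t=1/(1+\xi)$ shows that $E_{k+1}+D_k\le(1+\xi)^2\max\Xi_k$. Also $E_{k+1}+D_k\le1+\delta_k$. Thus the first inequality in (17) holds with $Q_k=(1+\xi)^2(1+\delta_k)$. The second follows from $1+\xi\le e^{K\delta_k}(1-\chi_k)^{-K}$.

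To prove (18), let $\beta$ be the largest eigenvalue of $H(z_k)^{-1}B_k$. Move from $z_k$ a local distance $\nu/(2(1+\theta\beta))$ in the Newton direction. By (F2), $E_k\ge\nu^2/(4(1+\theta\beta))$. Since $\log\beta\le\log(1+\theta\beta)+\log(1/\theta)$, we also have

$$V(z_k,B_k)\ge\Phi(\log\beta)\ge\tfrac12\log(1+\theta\beta)-2 .$$

These two bounds give (18). ∎

For use in Section 5, we allow the iterations to be divided into *rounds*. When a round is closed, an affine function may be added to $f$. The point and the matrix are passed on unchanged, and the Hessian is not affected. The ordinary BFGS method has one round, which is never closed.

**Theorem 4.3.** *Let $f$ be self-concordant with positive definite Hessian and satisfy (3), and let $0<\nu\le1$. Consider $T$ BFGS iterations with Wolfe steps, in $R$ rounds, with $\sum_kD_k\le\Delta$. Suppose that:*

*(a) each iteration that closes a round has $D_k\ge1/(16T^2)$;*

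*(b) each other iteration ends at a point where the gradient of the current function has dual local norm at least $\nu$.*

*Put $A=\kappa(R+\Delta)$ and $\Lambda=A\log^3(2A)$. Then*

$$T=O\Big(\Psi+\log\frac1\nu+\Lambda\min\{\sqrt d,\Lambda\}\Big). \tag{22}$$

*If the steps are found by the bracketing search, the total number of trials satisfies the same bound.*

*Proof.* Let $h=\max\{2,\lceil\log_2T\rceil\}$, $\Lambda_h=Ah^3$ and $Z=\Psi+\log(1/\nu)$. Divide every round into windows. Since $\sum\delta_k\le\Delta/c_1$, the paths in Corollary 3.4 have total length at most $K\Lambda_h/\kappa$.

Let $t$ be an end point of a window. Put $V_t=V(z_t,B_t)$, and let $V^*$ be the largest such value. All sums below are over $k<t$. Using (15) inside the windows and (16) between them gives

$$V_t+\sum\lambda_k\le\Psi+\theta'\sum\log\alpha_k+K\theta t+K\Lambda_h\big(1+\min\{\sqrt d,\sqrt{V^*}\}\big). \tag{23}$$

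Put $\zeta_k=D_k/(Q_kE_k)$. By (17), $0<\zeta_k\le1$ and

$$E_{k+1}\le Q_ke^{-\zeta_k}E_k,\qquad\theta\alpha_k\le KQ_k\lambda_k\zeta_k. \tag{24}$$

In a closed round with last iteration $k'$, we have $E_{k'}\ge D_{k'}/Q_{k'}$. Multiply the first inequalities in (24) over the earlier iterations of that round, and use (a). This shows that the sum of $\zeta_k-\log Q_k$ over the round is at most $1+\log(16T^2)$. For a round still open at time $t$, the corresponding sum is at most $\log(1/E_t)$, to which (b) and (18) apply.

The second inequality in (24) gives

$$\log\big(1+\sqrt{\theta\alpha_k}\big)\le\tfrac12\log Q_k+K(\lambda_k+\zeta_k).$$

Adding these estimates and using the bound on $\log Q_k$, we find a constant $K_2\geq1$, independent of $\theta$, such that

$$V_t+\sum\log\big(1+\sqrt{\theta\alpha_k}\big)\le K_2\Big(V_t+\sum\lambda_k\Big)+K(Z+\Lambda_h).$$

Substituting (23) yields

$$V_t+\sum\Pi(\alpha_k)\le KZ+K\Lambda_h\big(1+\min\{\sqrt d,\sqrt{V^*}\}\big), \tag{25}$$

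where, for another constant $K_3$ independent of $\theta$,

$$\Pi(\alpha)=\log\big(1+\sqrt{\theta\alpha}\big)-K_2\theta'\log\alpha-K_3\theta .$$

We now choose $\theta$. Let $a=2K_2\theta'$ and require $a\le1/2$. The weighted arithmetic-geometric mean inequality gives $1+x\ge(x/a)^a$ for $x>0$. Hence

$$\Pi(\alpha)\ge a\log(\sqrt\theta/a)-K_3\theta .$$

The first term has order $\theta\log(1/\theta)$, so the right side is positive for small $\theta$. Fix such a $\theta$, depending only on $c_1,c_2$. As $\alpha\to0$ or $\alpha\to\infty$, $\Pi(\alpha)$ grows linearly in $|\log\alpha|$. Therefore $\Pi(\alpha)\ge(1+|\log\alpha|)/K$ for all $\alpha>0$.

Apply (25) first at a time with $V_t=V^*$. This gives $V^*\le K(Z+\Lambda_h^2)$, and so $\Lambda_h\sqrt{V^*}\le K(Z+\Lambda_h^2)$. Then apply it at $t=T$ to obtain

$$T+\sum_{k<T}|\log\alpha_k|\le K\big(Z+\Lambda_h\min\{\sqrt d,\Lambda_h\}\big). \tag{26}$$

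If $T\le(2A)^4$, then $\Lambda_h=O(\Lambda)$. Otherwise $\Lambda_h^2\le\sqrt T\,h^6$, and the last term of (26) can be absorbed in $T/2$ at the cost of an additive constant. In both cases the left side of (26) satisfies the bound (22). Lemma 2.4 gives the statement about trials. ∎

**Corollary 4.4.** *Let $f$ be as in Theorem 4.3, with $f(z_0)-\inf f\le\Delta$ and $\Delta\ge1$, and let $0<\epsilon\le1/4$. The BFGS method with Wolfe steps finds a point with $f-\inf f\le\epsilon$ in*

$$O\big(\Psi+\log(1/\epsilon)\big)+\tilde O\big(\min\{\kappa\sqrt d\,\Delta,\ \kappa^2\Delta^2\}\big)$$

*iterations. For a linear function plus a polyhedral logarithmic barrier one may take $\kappa=1$. If $B_0=H(z_0)$, then $\Psi=0$.*

*Proof.* By (F4), condition (b) holds with $\nu=\sqrt\epsilon$ until such a point is found. Apply Theorem 4.3 with $R=1$, and Lemma 2.1 with $q=1$. ∎

## 5. Potential Reduction with $\rho=n+\sqrt n$

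We return to (PSP) and (PSD), and allow any $\rho\ge n+\sqrt n$. Choose affine coordinates $z\in R^d$ for the pairs satisfying the equations. As in [9], consider

$$f_\mu(X,S)=\mu\,X\bullet S-\log\det XS .$$

By (1) and Lemma 2.1, $f_\mu$ is self-concordant with $\kappa=\sqrt q$, and changing $\mu$ adds an affine function. Its minimum, $n+n\log\mu$, is attained at the central pair with $XS=I/\mu$.

For $\mu=\rho/(X\bullet S)$, the functions $f_\mu$ and $\phi$ have the same gradient at $(X,S)$. The Newton direction of $f_\mu$ there is, up to normalization, the separately scaled direction of [9]. The following algorithm replaces that scaling by a BFGS matrix.

**Algorithm 1**

> Given $(X,S)=(X^0,S^0)$, $B=B_0$ and $\epsilon>0$;
>
> **while** $X\bullet S>\epsilon$ **do**
>
> 1. Set $\mu=\rho/(X\bullet S)$.
> 2. Make BFGS iterations on $f_\mu$ with Wolfe steps, starting from the current pair and matrix. Close the round at the first $i\geq1$ for which its $i$ iterations have reduced $f_\mu$ by at least $i/(8(i+1))$.
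>
> **end**

The algorithm uses only function values and gradients, and it imposes no neighborhood of the central path.

**Theorem 5.1.** *For $\rho\ge n+\sqrt n$, Algorithm 1 stops after $O(\Psi)+\tilde O(q\sqrt n\,\Delta_0)$ BFGS iterations. With the bracketing search, the number of function and gradient evaluations has the same bound. If $\rho=n+\sqrt n$, $\psi(X^0,S^0)=O(\sqrt nL)$ and $\Psi=O(dL)$, the bound is $\tilde O(qnL)$.*

*Proof.* Wolfe steps exist because $f_\mu$ is bounded below. At the start of a round,

$$f_\mu(X,S)-\min f_\mu=\rho-n-n\log\frac\rho n+\psi(X,S)\ge\frac14. \tag{27}$$

Here we used $t-\log(1+t)\ge t^2/(2(1+t))$ with $t=(\rho-n)/n\ge1/\sqrt n$. Inequality (27) plays the role of [9, Theorem 3.2].

Until the round is closed, $f_\mu-\min f_\mu>1/8$. So condition (b) of Theorem 4.3 holds with $\nu=1/3$, by (F4). If the round closes at its $i$th iteration, that iteration reduces $f_\mu$ by at least

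$$\frac18\Big(\frac i{i+1}-\frac{i-1}i\Big)\ge\frac1{16i^2}.$$

This is condition (a).

Consider any finite initial sequence of iterations, and let $(X,S)$ be the starting pair of its last round. By concavity of the logarithm, each round reduces $\phi$ at least as much as it reduces its own $f_\mu$. Since $X\bullet S>\epsilon$, (2) shows that the earlier rounds contribute at most $\Delta_0-\psi(X,S)$ to $\sum D_k$. By (27), the last round contributes at most $\rho-n+\psi(X,S)$. Hence $\sum D_k\le2\Delta_0$.

Each closed round contributes at least $1/16$, so $R\le1+32\Delta_0$. Theorem 4.3 now applies, with $\kappa\sqrt d\le q\sqrt n$. ∎

The condition on $\Psi$ is mild. If the coordinates are orthonormal for the trace inner product and $B_0=I$, then $\Psi\le2d\max|\log\xi|$, where $\xi$ runs over the eigenvalues of $X^0$ and $S^0$.

## 6. Potential Reduction with $\rho=2n+\sqrt{2n}$

With a larger $\rho$, no rounds are needed. Let $\rho\ge2n+1$. We use the projective change of variables

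$$(\hat X,\hat S,\tau)=\frac{(X,S,1)}{X\bullet S},$$

of the kind that Bayer and Lagarias [1] used to relate Karmarkar's algorithm to Newton's method. By (1), it maps the strictly feasible pairs bijectively onto the set where $\hat X\succ0$, $\hat S\succ0$, $\tau>0$ and

$$A_i\bullet\hat X=\tau b_i,\qquad\tau C-\hat S\in\operatorname{span}\{A_i\},\qquad X^0\bullet\hat S+S^0\bullet\hat X-\tau X^0\bullet S^0=1. \tag{28}$$

Choose coordinates $z\in R^d$ on the affine space (28). In these coordinates the potential function is

$$f(z)=\phi(X,S)=-\log\det\hat X-\log\det\hat S-(\rho-2n)\log\tau. \tag{29}$$

**Lemma 6.1.** *The function (29) is self-concordant with $\kappa=\sqrt q$, and $\|\nabla f(z)\|_z^*\ge1$ at every point. Every BFGS trial step that satisfies the first condition in (5) has $\delta_k\le K\rho$.*

*Proof.* The first claim is Lemma 2.1.

For the second we adapt the argument of [9, Theorem 4.2]. Strict feasibility gives an optimal pair with $X^*\bullet S^*=0$. By (1), $v=(X^*,S^*,1)$ is parallel to the space (28). The matrices $\bar X=\hat X^{-1/2}X^*\hat X^{-1/2}$ and $\bar S=\hat S^{-1/2}S^*\hat S^{-1/2}$ are positive semi-definite. Since $\rho-2n\ge1$,

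$$-\nabla f(z)^Tv=\operatorname{tr}\bar X+\operatorname{tr}\bar S+\frac{\rho-2n}\tau\ge\Big(\|\bar X\|_F^2+\|\bar S\|_F^2+\frac{\rho-2n}{\tau^2}\Big)^{1/2}=\|v\|_z .$$

Finally, the decrease along a step has the form $\sum_iw_i\log(1+\xi_i)$, with $w_i>0$, $\sum w_i=\rho$ and $\sum w_i\xi_i=\delta_k$. By concavity,

$$c_1\delta_k\le D_k\le\rho\log(1+\delta_k/\rho),$$

which bounds $\delta_k/\rho$. ∎

In particular, Wolfe steps exist by Lemma 2.4, although $f$ is unbounded below.

**Algorithm 2**

> Given the image $z_0$ of $(X^0,S^0)$, a matrix $B_0\succ0$ and $\epsilon>0$;
>
> **while** $\tau<1/\epsilon$ **do** one BFGS iteration on (29) with a Wolfe step;
>
> **return** $(X,S)=(\hat X,\hat S)/\tau$.

**Theorem 6.2.** *For $\rho\ge2n+1$, Algorithm 2 stops after $O(\Psi)+\tilde O(q\sqrt n\,\Delta_0)$ iterations. With the bracketing search, the number of function and gradient evaluations has the same bound. If $\rho=2n+\sqrt{2n}$, $\psi(X^0,S^0)=O(nL)$ and $\Psi=O(dL)$, the bound is $\tilde O(qn^{3/2}L)$.*

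*Proof.* By (2), the total decrease is at most $\Delta_0$ as long as the gap exceeds $\epsilon$. By Lemma 6.1, one more iteration adds at most $K\rho\le2K\Delta_0$. Apply Theorem 4.3 with $R=1$, $\nu=1$ and $\kappa=\sqrt q$. ∎

**Corollary 6.3.** *Under the final assumptions of Theorems 5.1 and 6.2, respectively, Algorithms 1 and 2 with the bracketing search use $\tilde O(d^2qnL)$ and $\tilde O(d^2qn^{3/2}L)$ operations on real numbers. For linear programming these bounds are $\tilde O(n^3L)$ and $\tilde O(n^{3.5}L)$.*

*Proof.* Constructing the coordinates and inverting $B_0$ takes $O(d^3)$ operations. An update of $B_k^{-1}$ takes $O(d^2)$. An evaluation takes $O(d^2)$ operations for the change of coordinates and $O(d^{3/2})$ for factoring and inverting the diagonal blocks. ∎

## 7. Conclusions

The scaling in a primal-dual potential reduction algorithm can be learned by the classical BFGS formula. By Theorem 3.3, the iterates cannot move far without reducing the function. Consequently, apart from logarithmic factors and the terms for the first matrix and the accuracy, a unit decrease costs $\kappa\sqrt d$ iterations. For polyhedral barriers this is $\sqrt d$ iterations of $O(d^2)$ linear algebra each, compared with $O(d^3)$ for one dense Newton step.

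We have not shown that these bounds are tight. In particular, we do not know whether a single run can match the count $\tilde O(qnL)$ of Algorithm 1. Our analysis also does not cover BFGS applied directly to $\phi$ in the original variables, where $\phi$ is in general not convex.
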